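\documentclass[3p,twocolumn]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[breaklinks,colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{frontmatter}
\title{A Short Hardness Proof for Instationary Gas Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Gro\ss, Pfetsch, and Skutella
that the $2$-stage gas $b$-flow problem is strongly NP-hard. It uses a
single gadget, unit resistances, and integral balances. We also give a
direct proof of their result that the maximum $2$-stage gas
$s$-$t$-flow problem has a stationary optimum.
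\end{abstract}

\begin{keyword}
Gas network \sep potential-based flow \sep instationary flow \sep
strong NP-hardness \sep set splitting
\end{keyword}
\end{frontmatter}

\section{Introduction}

This note concerns the complexity of gas flows that change over time.
Gro\ss, Pfetsch, and Skutella~\cite{GPS} model such a flow as a
sequence of steady states. Their main theorem says that meeting given
supplies and demands is strongly NP-hard for sequences of length two.
Their proof, the only one known to us, has three steps. One gadget
fixes the potential of a node. A second gadget, built on the first,
creates a binary choice; its correctness amounts to finding all
solutions of two equations in signed square roots. Finally, Exact
Cover By 3-Sets is encoded by means of carefully tuned irrational
resistances and balances.

Our aim is to show that the binary choice need not be constructed,
because the symmetry between the two stages already provides it. We
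prescribe the two potentials of a node and leave only their
\emph{order} open. This takes one gadget, which works because a chord
of a circle, other than a diameter, is determined by its midpoint.
The reduction then rests on the identities $\sqrt{25-9}=4$ and
$\sqrt{25}-\sqrt9=2$. We recall the model in
Sects.~\ref{sec:stationary} and~\ref{sec:model}, shorten the proof of
the positive result of~\cite{GPS} in Sect.~\ref{sec:max}, and prove
the hardness theorem in Sect.~\ref{sec:complexity}, which does not
depend on Sect.~\ref{sec:max}.

\section{Stationary Gas Flows}
\label{sec:stationary}

A network is a directed graph $G=(V,A)$ with a resistance $\beta_a>0$
on each arc $a\in A$. Node potentials $\pi\in\R^V$, which stand for
squared pressures, \emph{induce} a \emph{stationary gas flow}
$x\in\R^A$ through Weymouth's equation~\cite{Weymouth}
\begin{equation}\label{eq:weymouth}
\beta_a x_a|x_a|=\pi_u-\pi_v,\qquad a=(u,v)\in A.
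\end{equation}
If $x_a<0$, gas moves against the direction of~$a$. The flow is
\emph{feasible} if it is induced by potentials that all lie in a given
interval $[\pi_{\min},\pi_{\max}]$. Background can be found in the
book~\cite{Koch}.

For balances $b\in\R^V$ that sum to zero, a vector $z\in\R^A$ is a
\emph{$b$-flow} if the \emph{balance equation}
\[
\sum_{a\in\delta^{\mathrm{out}}(v)}z_a
-\sum_{a\in\delta^{\mathrm{in}}(v)}z_a=b_v
\]
holds at each node~$v$. If $b_s=-b_t=Q$ and $b$ vanishes elsewhere,
then $z$ is an \emph{$s$-$t$-flow} of \emph{value}~$Q$. If $G$ is
weakly connected, then for every such~$b$ there is a stationary gas
flow, possibly infeasible, that is a $b$-flow~\cite{Collins,Maugis}.
This classical fact is needed only in Sect.~\ref{sec:max}.

\section{The Instationary Gas Flow Model}
\label{sec:model}

Following~\cite{GPS}, a \emph{$2$-stage gas flow} is a pair
$(x^1,x^2)$ of stationary gas flows. It is \emph{feasible} if both
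stages are. We call $x^1_a+x^2_a$ the \emph{total flow} on arc~$a$.
The pair is a \emph{$2$-stage gas $b$-flow} if $x^1+x^2$ is a
$b$-flow, and a \emph{$2$-stage gas $s$-$t$-flow} of value~$Q$ if
$x^1+x^2$ is an $s$-$t$-flow of value~$Q$.

Thus a feasible $2$-stage gas $b$-flow is given by two vectors
$\pi^1,\pi^2\in[\pi_{\min},\pi_{\max}]^V$ whose total flows satisfy
all balance equations. No conservation is required within a stage.

\section{\texorpdfstring{Maximum $2$-Stage Gas $s$-$t$-Flows}{Maximum 2-Stage Gas s-t-Flows}}
\label{sec:max}

We begin with the tractable case. In~\cite{GPS} it is derived from a
monotonicity theorem of Calvert and Keady~\cite{CalvertKeady}, which
is proved there by convex duality. We instead compare energies
directly, as in the usual proof of Thomson's principle for electrical
networks.

\begin{theorem}[{\cite[Theorem~3]{GPS}}]\label{thm:max}
If $x^*$ has maximum value among the feasible stationary gas
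$s$-$t$-flows, then $(x^*,x^*)$ has maximum value among the feasible
$2$-stage gas $s$-$t$-flows.
\end{theorem}

\begin{proof}
We may assume that $G$ is weakly connected and that
$\Delta:=\pi_{\max}-\pi_{\min}>0$. In a stationary gas $s$-$t$-flow of
value~$1$, the set of nodes of largest potential has positive net
outflow and hence contains~$s$. Likewise, $t$ has smallest potential.
Scaling and shifting the potentials gives a feasible stationary gas
$s$-$t$-flow~$y$, of value~$B$ say, with potential $\pi_{\max}$ at~$s$
and $\pi_{\min}$ at~$t$. Let $(x^1,x^2)$ be a feasible $2$-stage gas
$s$-$t$-flow of value $2Q\geq0$. It suffices to show $Q\leq B$.

Put $z:=(x^1+x^2)/2$, an $s$-$t$-flow of value~$Q$. Whenever $\pi$
induces~$x$, summing~\eqref{eq:weymouth} with weights~$z_a$ gives
\begin{equation}\label{eq:energy}
\sum_{a\in A}\beta_a z_a x_a|x_a|=Q\,(\pi_s-\pi_t).
\end{equation}
In the same way, $\sum_a\beta_a|y_a|^3=B\Delta$.

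Next, reals $\xi,\eta$ with mean~$\zeta$ satisfy
\begin{equation}\label{eq:scalar}
2|\zeta|^3\leq\zeta\,\bigl(\xi|\xi|+\eta|\eta|\bigr);
\end{equation}
this is a form of \cite[Observation~5]{GPS}. Indeed, by symmetry let
$\xi\geq|\eta|$, so that $\zeta\geq0$. If $\eta\geq0$, use
$\xi^2+\eta^2\geq2\zeta^2$. If $\eta<0$, use
$\xi^2-\eta^2=2\zeta(\xi-\eta)\geq4\zeta^2$.

By~\eqref{eq:scalar}, and~\eqref{eq:energy} for $x^1$ and~$x^2$, we
have $\sum_a\beta_a|z_a|^3\leq Q\Delta$. Now~\eqref{eq:energy} for~$y$
and the AM--GM inequality yield
\begin{align*}
3Q\Delta&=3\sum_{a\in A}\beta_a z_a y_a|y_a|\\
&\leq\sum_{a\in A}\beta_a\bigl(|z_a|^3+2|y_a|^3\bigr)
\leq(Q+2B)\Delta,
\end{align*}
that is, $Q\leq B$.
\end{proof}

\section{Complexity Results}
\label{sec:complexity}

We now turn to the main theorem. Its first assertion is
\cite[Theorem~10]{GPS}.

\begin{theorem}\label{thm:hard}
The existence of a feasible $2$-stage gas $b$-flow is strongly NP-hard
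to decide. This holds even if all resistances equal~$1$, the potential
interval is $[0,25]$, and the balances are integers of absolute value
$O(|V|)$.
\end{theorem}

From here on, all resistances equal~$1$ and
$[\pi_{\min},\pi_{\max}]=[0,25]$. We first describe the gadget and
then the reduction.

\subsection{Nodes with a fixed pair of potentials}
\label{subsec:gadget}

As in~\cite{GPS}, we control a node~$v$ by prescribing the total flows
between~$v$ and two nodes of known potential. Let $(p,q)$ be $(0,5)$
or $(4,3)$, so that $p^2+q^2=25$. The gadget consists of four new
nodes $h',h,\ell,\ell'$ with balances
\begin{align*}
b_{h'}&:=-10, & b_h&:=15+p,\\
b_{\ell'}&:=10, & b_\ell&:=-10-q.
\end{align*}
The only arcs meeting these nodes are $(h,h')$, $(h,v)$, $(v,\ell)$,
and $(\ell',\ell)$; see Fig.~\ref{fig:gadget}.

\begin{figure}[t]
\centering
\begin{tikzpicture}[xscale=1.55,font=\footnotesize,
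  nd/.style={circle,draw,inner sep=0pt,minimum size=1.6em},
  ar/.style={thick,->}]
\node[nd,label=below:{$-10$}]   (hp) at (0,0) {$h'$};
\node[nd,label=below:{$15+p$}]  (h)  at (1,0) {$h$};
\node[nd,fill=black!15]         (v)  at (2,0) {$v$};
\node[nd,label=below:{$-10-q$}] (l)  at (3,0) {$\ell$};
\node[nd,label=below:{$10$}]    (lp) at (4,0) {$\ell'$};
\draw[ar] (h)  -- node[above] {$10$}  (hp);
\draw[ar] (h)  -- node[above] {$5+p$} (v);
\draw[ar] (v)  -- node[above] {$q$}   (l);
\draw[ar] (lp) -- node[above] {$10$}  (l);
\end{tikzpicture}
\caption{The gadget enforcing $\{\pi^1_v,\pi^2_v\}=\{0,q^2\}$, with
balances below the nodes and total flows above the arcs}
\label{fig:gadget}
\end{figure}

\begin{lemma}\label{lem:gadget}
Potentials in $[0,25]$ satisfy the balance equations at
$h',h,\ell,\ell'$ if and only if
\begin{enumerate}
\item[(i)] in both stages, $h$ and $\ell'$ have potential~$25$, while
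$h'$ and $\ell$ have potential~$0$, and
\item[(ii)] $\{\pi^1_v,\pi^2_v\}=\{0,q^2\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The four equations say that the total flows are those shown in
Fig.~\ref{fig:gadget}. In one stage an arc carries at most~$5$, with
equality exactly if its tail has potential~$25$ and its head has
potential~$0$. So the conditions on the two outer arcs are equivalent
to~(i).

Given~(i), the flows on $(h,v)$ and $(v,\ell)$ in stage~$i$ form the
point
\[
z^i:=\Bigl(\sqrt{25-\pi^i_v},\ \sqrt{\pi^i_v}\Bigr),
\]
and the conditions on these two arcs read
\[
z^1+z^2=(5,0)+(p,q).
\]
All four points lie on the circle of radius~$5$ about the origin. Two
points of this circle are determined, up to order, by their sum
$m\neq0$: they are its intersections with the line
$\langle z,m\rangle=\|m\|^2/2$. Hence the conditions hold exactly if
$\{z^1,z^2\}=\{(5,0),(p,q)\}$, which is~(ii).
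\end{proof}

A node that carries its own copy of the gadget is called a
\emph{$25$-node} if $q=5$ and a \emph{$9$-node} if $q=3$. Its net
inflow from the gadget is $5+p-q$, which is~$0$ for a $25$-node
and~$6$ for a $9$-node.

If a node has positive potential in exactly one stage, we call that
stage its \emph{color}. An arc from a node with potentials $\{0,25\}$
to a node with potentials $\{0,9\}$ has total flow
\begin{equation}\label{eq:42}
\begin{aligned}
\sqrt{25-9}+0&=4&&\text{if the colors agree,}\\
\sqrt{25}-\sqrt9&=2&&\text{if they differ.}
\end{aligned}
\end{equation}

\subsection{Reduction from Set Splitting}

An instance of Set Splitting is a family~$\cC$ of $3$-element subsets
of a finite set~$X$. It asks for a coloring $X\to\{1,2\}$ that
\emph{splits}~$\cC$, meaning that both colors occur in each $C\in\cC$.
This problem, also known as Monotone Not-All-Equal 3-SAT, is
NP-complete~\cite{Lovasz}; see also \cite[Problem~SP4]{GareyJohnson}
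and~\cite{DarmannDoecker}.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Make every $u\in X$ a $25$-node. For every $C\in\cC$, add a
$9$-node~$w_C$, a node~$w'_C$ without a gadget, and the arcs $(u,w_C)$
and $(u,w'_C)$ for all $u\in C$. With $d_u$ the number of sets
containing~$u$, put
\[
b_u:=6d_u,\qquad b_{w_C}:=-16,\qquad b_{w'_C}:=-8.
\]
Including those of the gadgets, the balances sum to
$(18-16-8+6)\,|\cC|=0$. The instance has the form stated in the
theorem and is constructed in polynomial time. Since $w_C$
receives~$6$ from its gadget, its balance equation asks for a total
of~$10$ from the three nodes of~$C$.

Suppose that a feasible $2$-stage gas $b$-flow exists. By
Lemma~\ref{lem:gadget}, every $u\in X$ has a color,
and~\eqref{eq:42} applies to the arcs $(u,w_C)$. If the three nodes of
some~$C$ had the same color, they would send $3\cdot4$ or $3\cdot2$
to~$w_C$, and not~$10$. So the colors split~$\cC$.

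Conversely, take a coloring that splits~$\cC$. Give $w_C$ the color
that occurs twice in~$C$, and $w'_C$ the color that occurs once. In
the stage given by its color, let each $u\in X$ have potential~$25$
and each $w_C$ and $w'_C$ potential~$9$; in the other stage let the
node have potential~$0$. Set the remaining potentials as in
Lemma~\ref{lem:gadget}(i), so that the balance equations of all
gadgets hold. By~\eqref{eq:42}, the nodes of~$C$ send $4+4+2=10$
to~$w_C$ and $2+2+4=8$ to~$w'_C$. As $w_C$ and $w'_C$ have different
colors, each $u\in C$ sends $4+2=6$ to this pair, and thus $6d_u$
altogether. Hence all balance equations hold.
\end{proof}

We close with three by-products. The first and the last give precise
versions, for our construction, of statements in
\cite[Remarks~12 and~13]{GPS}.

\begin{remark}
Hardness does not depend on exact equations. There is an absolute
constant $\varepsilon>0$ such that $\cC$ can be split whenever some
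potentials in $[-\varepsilon,25+\varepsilon]$ satisfy every balance
equation up to an error of~$\varepsilon$.

To see this, fix $C\in\cC$ and consider the $17$ balance equations
at~$w_C$ and in the gadgets of the four nodes in $C\cup\{w_C\}$. They
involve the potentials of $20$ nodes and, up to renaming, depend
neither on~$C$ nor on the instance. Let $K$ be the compact set of
those choices of these potentials in $[-1,26]$ for which
$\pi^1_u\geq\pi^2_u$ for all $u\in C$, or $\pi^1_u\leq\pi^2_u$ for all
$u\in C$. The largest violation of the $17$ equations and of the
bounds $0$ and~$25$ is a continuous function, and by the proof above
it has no zero on~$K$. Choose $\varepsilon\in(0,1)$ below its minimum
on~$K$. Then coloring~$u$ with~$1$ if $\pi^1_u\geq\pi^2_u$, and
with~$2$ otherwise, splits~$\cC$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:hard} also holds for planar networks of maximum
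degree~$5$ with $|b_v|\leq19$ for all~$v$. Bonnet, Chakraborty, and
Duron \cite[Theorem~1]{BCD} show that Perfect Matching Cut is NP-hard
on cubic bipartite planar graphs~$H$. This problem asks for a
$2$-coloring of the nodes in which every node has exactly one neighbor
of the other color. Let $L$ and~$R$ be the sides of~$H$, so that
$|L|=|R|$, and direct all edges from~$L$ to~$R$. Make the nodes of~$L$
$25$-nodes of balance~$10$ and those of~$R$ $9$-nodes of
balance~$-16$. The balance equation at a node of~$H$ then asks for a
total of~$10$ on its three arcs in~$H$. By~\eqref{eq:42}, this holds
if and only if exactly one of its neighbors in~$H$ has the other
color.
\end{remark}

\begin{remark}
The square root can be replaced by any strictly increasing, strictly
concave function~$f$ on $\R_{\geq0}$ with $f(0)=0$. For
$P\in\{9,25\}$, let the gadget prescribe the total flows $2f(25)$ on
the outer arcs, $f(25)+f(25-P)$ on $(h,v)$, and $f(P)$ on $(v,\ell)$.
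The potentials $\sigma,\tau$ of~$v$ then satisfy
$f(\sigma)+f(\tau)=f(P)$. If both were positive, strict subadditivity
would give $\sigma+\tau<P$, and concavity would give
\begin{align*}
&f(25-\sigma)+f(25-\tau)\\
&\qquad\geq f(25)+f(25-\sigma-\tau)\\
&\qquad>f(25)+f(25-P),
\end{align*}
a contradiction. Hence $\{\sigma,\tau\}=\{0,P\}$. The values $4$
and~$2$ in~\eqref{eq:42} become $f(16)$ and $f(25)-f(9)<f(16)$, and
the reduction needs only that they differ. All balances become integer
combinations of $f(9)$, $f(16)$, and~$f(25)$. Thus NP-hardness
persists if these three numbers are rational or are admitted as
constants in the input.
\end{remark}

\end{document}
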